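# Skorohod Condition and Minimality for Constrained BSDEs with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled systems of variational inequalities are represented by the minimal solution of a one-dimensional constrained BSDE with jumps. We ask whether the Skorohod condition identifies this solution. Among square integrable solutions it does not, even for optimal switching with constant positive costs. It does among solutions of polynomial growth, for feasible monotone constraints that have no free loop and do not involve $Z$. For such constraints we deduce a well-posed formulation for Lipschitz drivers that need not be monotone in the jumps. For constant switching costs and an absolutely continuous increasing process, the growth bound can be replaced by an exponential entropy moment. We compute its exact threshold from the cheapest cycles of regimes.

**MSC Classification (2020):** 60H10, 60H30, 93E20, 60G44.

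## 1 Introduction

El Karoui et al. (1997) described the solution of a reflected BSDE in two ways. It is the smallest supersolution above the obstacle, and it is the only one whose increasing process acts only at contact times. The second property, the Skorohod condition, can be checked on a single candidate, path by path. It also determines the solution of the obliquely reflected systems of Hu and Tang (2010) and Hamadène and Zhang (2010). When the constraint bears on the jumps, as in Kharroubi et al. (2010), the solution is selected by minimality instead.

Elie and Kharroubi (2010) use an equation of this last type to represent coupled systems of variational inequalities with regime-dependent diffusion. Let $W$ be a Brownian motion and $N^1,\dots,N^m$ Poisson processes. The forward process is
$$
dI_s=\sum_j(j-I_{s-})\,dN^j_s,\qquad dX_s=b(I_s,X_s)\,ds+\sigma(I_s,X_s)\,dW_s. \tag{1.1}
$$
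The backward equation reads
$$
Y_t=\xi+\int_t^T f_s(Y_{s-},Y_{s-}+U_s,Z_s)\,ds+K_T-K_t-\int_t^T Z_s\cdot dW_s-\sum_j\int_t^T U_s(j)\,dN^j_s, \tag{1.2}
$$
with $K$ nondecreasing, under the constraint
$$
H_s:=\min_j h_{I_{s-}j}\big(X_s,Y_{s-},Y_{s-}+U_s(j)\big)\ge0. \tag{1.3}
$$
In the Markovian case, the minimal solution is $Y_t=v_{I_t}(t,X_t)$, where $v$ solves the system. When $v$ is continuous, their Corollary 2.1 shows that it satisfies
$$
\int_0^T H_s\,dK_s=0, \tag{1.4}
$$
which they call a minimality condition. We study the converse: **is a solution satisfying (1.4) minimal?**

A simple example shows the difficulty. Take one regime, $f=0$, $\xi=0$ and the constraint $U\le1$, so that the minimal solution is zero. Let $Y$ be the workload of a queue in which each Poisson arrival brings one unit of work. Start from $Y_0>0$, accelerate the server so that the queue empties before $T$, and stop there. The constraint is saturated whenever the server works, so (1.4) holds. Unlike the solution of a reflected system, $Y$ remembers the past jumps and can climb along a loop of regimes.

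Our results determine when this can happen.

- We give a form of (1.4), called flatness, that does not depend on the version of $U$. For Lipschitz data and a driver monotone in the jumps, the minimal solution is flat, with no Markov or continuity assumption on $Y$ (Theorem 2.1).
- If moreover the constraint is feasible, monotone and without free loop, a solution is minimal if and only if it is flat and bounded above by a polynomial in $|X|$ (Theorem 3.1). Flat solutions of linear growth still exist and are unique for non-monotone drivers, for which a minimal solution may not exist (Theorem 3.2).
- For constant switching costs, with a permitted switch from each regime, no moment condition on the distance to the minimal solution can replace the growth bound (Theorem 4.1).
- For the same constraints and absolutely continuous $K$, (1.4) together with
$$
\mathbf E\exp\Big(\frac1{c_*}\int_0^T\dot K_s\log\frac{\dot K_s}{\kappa}\,ds\Big)<\infty
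$$
implies minimality for all data if and only if $\kappa\le e\,c_*\lambda_*$ (Theorem 4.2). Here $c_*>0$ is the least mean cost of a cycle, and $\lambda_*$ is the least geometric mean of the intensities along the cycles achieving $c_*$. Theorem 4.3 gives a quadratic analogue for convex drivers and strictly feasible concave constraints involving $Z$.

To our knowledge, no converse to (1.4) was available. The minimality criteria of Soner et al. (2012) and Bouhadou et al. (2026), for related equations, involve an infimum over probability measures and are not pathwise. Briand et al. (2018), from whom we borrow the word "flat", found multiple flat solutions under a constraint in expectation. The constraint (1.3), by contrast, is pathwise.

Section 2 sets up the equation and proves that flatness is necessary. Section 3 contains the characterization and the well-posedness result. Section 4 examines solutions without a growth bound.

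**Notation.** The horizon $T$ is finite and $\mathcal I=\{1,\dots,m\}$. The $d$-dimensional Brownian motion $W$ and the processes $N^j$, of intensities $\lambda_j>0$, are independent. They generate the augmented filtration $(\mathcal G_t)$, for which $\mathcal G_t=\mathcal G_{t-}$ at deterministic times. We put $\tilde N^j_t=N^j_t-\lambda_jt$ and $N=\sum_jN^j$. The jump times of $N$ are $T_1<T_2<\cdots$, and $T_0=0$. The coefficients $b,\sigma$ are Lipschitz and $(I_0,X_0)$ is deterministic.

The space $\mathcal S^2$ consists of càdlàg adapted processes with square integrable supremum. The space $\mathbf A^2$ consists of its predictable nondecreasing elements null at $0$; these do not jump at the times $T_k$. The space $\mathbf L^2$ consists of predictable processes that are square integrable for $d\mathbf P\otimes ds$, and "a.e." refers to this measure. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. A process has *polynomial growth* if its modulus is at most $C\langle X\rangle^p$ for some constants $C,p$, and *linear growth* if $p=1$. The constant $C$ may change from line to line, and $0/0=0$.

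## 2 Constrained BSDEs with jumps and flat solutions

### 2.1 Assumptions and linear estimates

A *solution* is a quadruple $(Y,Z,U,K)\in\mathcal S^2\times\mathbf L^2\times\mathbf L^2\times\mathbf A^2$ satisfying (1.2), and (1.3) a.e. It is determined by $Y$. It is *minimal* if $Y\le Y'$ for every solution $Y'$. Whenever (1.4) is used, we fix a version of $U$ and require $H\ge0$ everywhere.

**(H0)** There is $L>0$ such that:

(i) $\xi$ is $\mathcal G_T$-measurable with $|\xi|\le C\langle X_T\rangle$. The driver $f$ is predictable, $f(0,0,0)$ has linear growth, and
$$|f_s(y,v,z)-f_s(y',v',z')|\le L\big(|y-y'|+\max_j|v_j-v'_j|+|z-z'|\big).$$

(ii) Each $h_{ij}(x,y,y')$ is $L$-Lipschitz in each variable and nonincreasing in $y'$.

(iii) $f$ is nondecreasing in each $v_j$.

**(H1)** There is a solution $\tilde Y$ of linear growth.

Under (H0)-(H1), a unique minimal solution exists, by Theorem 2.1 of Elie and Kharroubi (2014).

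**Remark 2.1.** By compensation, a predictable set that a.s. contains no jump time of $N^j$ is $d\mathbf P\otimes ds$-null. Hence a bound on $Y$ by a continuous adapted process also holds a.e. for $Y_-+U(j)$.

We shall consider processes $V\in\mathcal S^2$ of the form
$$
dV=-\phi\,ds-dK+dA+\zeta\cdot dW+\sum_ju(j)\,dN^j, \tag{2.1}
$$
where $K,A\in\mathbf A^2$ and $\zeta,u\in\mathbf L^2$. We call $\phi$ the *driver* of $V$ and define the sublinear expression
$$\mathcal N[V]:=L\big(|V_-|+\max_j(V_-+u(j))^++|\zeta|\big).$$
It can be written
$$
\mathcal N[V]=\alpha V_-+\beta\cdot\zeta+\sum_j\gamma_ju(j),\qquad |\alpha|\le2L,\quad|\beta|\le L,\quad0\le\gamma_j\le L, \tag{2.2}
$$
with predictable coefficients. We say that $V$ is a *$K$-subsolution* if $V_T\le0$ and $\phi\le\mathcal N[V]$. Under (H0), the difference $Y-Y'$ of two solutions is a $K$-subsolution, where $K$ is the increasing process of $Y$.

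**Lemma 2.1.** *There is a constant $C_0$ such that every $K$-subsolution on $[t,T]$ satisfies*
$$V_t\le C_0\,\mathbf E\big[(K_T-K_t)^2\,|\,\mathcal G_t\big]^{1/2}.$$

**Proof.** Let $\Gamma_t=1$ and
$$
d\Gamma=\Gamma_-\Big(\alpha\,ds+\beta\cdot dW+\sum_j(\gamma_j/\lambda_j-1)\,d\tilde N^j\Big). \tag{2.3}
$$
Then $\Gamma\ge0$ and $\mathbf E[\sup\Gamma^2|\mathcal G_t]\le C_0^2$. By the product formula and (2.2), $\Gamma V+\int_t^\cdot\Gamma_-\,dK$ is a local submartingale. Its modulus has an integrable supremum, so $V_t\le\mathbf E[\int_t^T\Gamma_-\,dK\,|\,\mathcal G_t]$. The Cauchy–Schwarz inequality concludes. $\square$

For $p\ge1$, define the *weight of order $p$* by $w_t=e^{C_p(T-t)}\langle X_t\rangle^p$. By Itô's formula, we can fix $C_p>0$ so that its driver satisfies
$$
\phi^w\ge\mathcal N[w]+2Lw. \tag{2.4}
$$
For $c\ge0$, the driver of $V-cw$ is $\phi-c\phi^w$, and sublinearity gives
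$$
\phi-c\phi^w-\mathcal N[V-cw]\le\phi-\mathcal N[V]-2Lcw. \tag{2.5}
$$
Take $p=1$ and $c$ large. Under (H0), $-Y-cw$ is then a $0$-subsolution for every solution $Y$, so $Y\ge-cw$. In particular, under (H0)-(H1) the minimal solution has linear growth.

### 2.2 Flatness of the minimal solution

The process $U$ is defined only a.e., while $dK$ may be singular. We therefore use a left envelope, as is customary for irregular obstacles:
$$\underline H_s:=\lim_{\eta\downarrow0}\ \operatorname*{ess\,inf}_{r\in(s-\eta,s)}H_r .$$

**Definition 2.1.** A solution is *flat* if, a.s., $dK$ does not charge $\{s\in(0,T]:\underline H_s>0\}$.

If $U$ is left-continuous, as in Corollary 2.1 of Elie and Kharroubi (2010), then $\underline H=H$ and flatness is exactly (1.4). In general $\underline H\le H$ a.e., so (1.4) implies flatness when $K$ is absolutely continuous.

**Theorem 2.1.** *Under (H0)-(H1), the minimal solution is flat.*

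**Proof.** Fix $a\in(0,T)$ and $\varepsilon>0$. Let $\theta$ be the first jump time of $N$ after $a$, and put
$$
\tau=\inf\Big\{t>a:\int_a^t\mathbf 1_{H_s<\varepsilon}\,ds>0\Big\}\wedge T,\qquad k_t=(K_{t\wedge\tau}-K_{t\wedge a})\wedge\frac\varepsilon L .
$$
The equation
$$
\hat D_t=k_T-k_t-\int_t^TL(\hat D_s+|\zeta_s|)\,ds-\int_t^T\zeta_s\cdot dW_s-\sum_j\int_t^Tu_s(j)\,dN_s^j
$$
is a Lipschitz BSDE with jumps for $\hat D+k$. It therefore has a square integrable solution (Barles et al., 1997). Let $\Gamma^t$ be given by (2.3) with $\alpha=-L$, $\beta=-L\zeta/|\zeta|$ and $\gamma=0$. The product formula gives
$$
\hat D_t=\mathbf E\Big[\int_{(t,T]}\Gamma^t_{s-}\,dk_s\,\Big|\,\mathcal G_t\Big]. \tag{2.6}
$$
The process $\Gamma^t$ is nonnegative and is dominated by a martingale starting from $1$. Hence $0\le\hat D\le\varepsilon/L$, and $\hat D=0$ on $[\tau,T]$.

We lower $Y$ by $D=\hat D\mathbf 1_{[a,\theta)}$ without changing its values after a Poisson jump:
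$$Y'=Y-D,\qquad Z'=Z-\zeta\mathbf 1_{(a,\theta]},\qquad U'(j)=U(j)+D_-.$$
Write $f_s,f'_s$ for the driver evaluated along the two triples. Equation (1.2) holds with
$$
K'_t=K_t-k_{t\wedge\theta}+\hat D_a\mathbf 1_{t\ge a}+\int_0^t\mathbf 1_{(a,\theta]}(s)\big[L(D_s+|\zeta_s|)+f_s-f'_s\big]ds .
$$
This process is predictable. It is nondecreasing because $dk\le dK$ and $Y'_-+U'=Y_-+U$. Moreover $H'\ge H-LD_-\ge0$ a.e., since $D_-$ vanishes outside $(a,\tau]$.

Thus $Y'$ is a solution, and minimality forces $\hat D_a=0$. As $\Gamma^a_->0$ on $(a,\theta]$, (2.6) gives $K_{\tau\wedge\theta}=K_a$. The intervals $(a,\tau\wedge\theta]$, for rational $a$ and $\varepsilon$, cover $\{\underline H>0\}$. $\square$

## 3 Characterization under a growth condition

### 3.1 A comparison argument

We use the following structure on the constraint.

**(H2)** (i) Each $h_{ij}$ is nondecreasing in $y$. If $h_{ij}(x,y,y')\ge0$, $r>0$ and $r'<r$, then $h_{ij}(x,y+r,y'+r')>0$.

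(ii) For every $x\in\mathbb R^d$, $y\in\mathbb R^m$ and every cycle $i_1,\dots,i_n,i_{n+1}=i_1$ with $n\ge1$,
$$\max_k h_{i_ki_{k+1}}(x,y_{i_k},y_{i_{k+1}})>0 .$$

Part (i) covers $h_{ij}=y-g_{ij}(x,y')$ with $g_{ij}$ nondecreasing and $1$-Lipschitz in $y'$. It also covers $h_{ij}\equiv1$, which leaves the pair $(i,j)$ unconstrained, as is usual for $i=j$. Part (ii) is the no free loop condition, familiar from Ishii and Koike (1991).

**Theorem 3.1.** *Assume (H0)-(H1)-(H2). A solution is minimal if and only if it is flat and $Y\le C\langle X\rangle^p$ for some constants $C,p$.*

The proof adapts the strict perturbation method of viscosity theory. We first build a function that increases across every nearly saturated jump. Its convexity in $y$ will absorb the dependence of $f$ on $z$, so that neither $f$ nor $h$ needs any convexity.

**Lemma 3.1.** *Assume (H0)(ii) and (H2), and let $R>0$. There are $\delta>0$ and nonnegative $G_i\in C_c^\infty(\mathbb R^d\times\mathbb R)$ such that, for $|x|,|y|,|y'|\le R$, we have $\partial_{yy}G_i(x,y)\ge1$ and*
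$$h_{ij}(x,y,y')\le\delta\ \Longrightarrow\ G_j(x,y')\ge G_i(x,y)+1 .$$

**Proof.** Call a sequence $(i_k,y_k)$ in $\mathcal I\times[-R-1,R+1]$ a *chain at $x$* if $h_{i_ki_{k+1}}(x,y_k,y_{k+1})<2\delta$ at each step. We claim that, for small $\delta$, chains at points $|x|\le R+1$ have bounded length.

Otherwise a diagonal extraction gives a point $x$ and an infinite bounded sequence with $h_{i_ki_{k+1}}(x,y_k,y_{k+1})\le0$. Let $J$ be the set of regimes visited infinitely often, and put $\bar y_i=\limsup_{k:\,i_k=i}y_k$ for $i\in J$. Given $i\in J$, take a subsequence along which $i_k=i$, $y_k\to\bar y_i$, $i_{k+1}=j\in J$ and $y_{k+1}$ converges. The last limit is at most $\bar y_j$, so $h_{ij}(x,\bar y_i,\bar y_j)\le0$. Every element of $J$ has such a successor. This produces a cycle contradicting (H2)(ii).

Let $\ell_i(x,y)$ be the greatest length of a chain at $x$ starting from $(i,y)$. It is bounded, lower semicontinuous and nonincreasing in $y$. It satisfies $\ell_i(x,y)\ge1+\ell_j(x,y')$ when $h_{ij}(x,y,y')<2\delta$. Mollify it at a small scale. The resulting functions $\tilde\ell_i$ satisfy the same inequality when $|x|,|y|,|y'|\le R$ and $h_{ij}(x,y,y')\le\delta$.

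The functions $\chi_i=y/(2R)-2\tilde\ell_i$ then increase by at least $1$ across such a step, and $\partial_y\chi_i\ge1/(2R)$. For large $n$, $\partial_{yy}e^{n\chi_i}>0$ on $\{|x|,|y|\le R\}$. Take for $G_i$ a large common multiple of $e^{n\chi_i}$, cut off outside this set. $\square$

**Proposition 3.1.** *Assume (H0) and (H2). Let $(Y,Z,U,K)$ be a flat solution and $V$ a $K$-subsolution, with $Y$ and $V$ of polynomial growth. If $(Y',U'):=(Y-V,U-u)$ satisfies (1.3), then $V\le0$.*

**Proof.** Suppose not.

*Step 1. Perturbation.* Choose $p\ge2$ with $|Y|+|Y'|\le C\langle X\rangle^{p-1}$, and let $w$ be the weight of order $p$. By (2.5), $\bar V=V-\eta w$ is a $K$-subsolution. Denote its driver by $\bar\phi$ and its Brownian coefficient by $\bar\zeta$. Put $q=3L+1$. For small $\eta>0$,
$$M_0:=\big\|\sup_te^{qt}\bar V_t^+\big\|_\infty\in(0,\infty).$$
On $\{\bar V_->0\}$ we have $\langle X\rangle\le C/\eta$. By Remark 2.1, some constant $R$ bounds $|X|$, $|Y_-|$, $|Y'_-|$, $|Y_-+U(j)|$ and $|Y'_-+U'(j)|$ a.e. on this set.

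Take $\delta$ and $G$ from Lemma 3.1. On any interval where $\bar V_->0$ and $K$ is constant, Itô's formula shows that the coefficients of $G_I(X,Y)$ satisfy
$$
\phi^G+L|\zeta^G|\le C(1+|Z|)-\tfrac12|Z|^2\le C_1 \tag{3.1}
$$
for a constant $C_1>0$. Choose $\eta'>0$ with $\eta'(1+C_1+\|G\|_\infty)\le M_0/2$, and set
$$
S_t=e^{qt}\bar V_t+\eta'G_{I_t}(X_t,Y_t),\qquad M=\big\|\sup_tS_t^+\big\|_\infty\ge M_0,\qquad\bar M=M-\eta'/2 .
$$
Then $S_T<\bar M$, and
$$
e^{qt}\bar V_{t-}\ge M_0/2\quad\text{on }\mathcal O:=\{S_-\ge\bar M\}. \tag{3.2}
$$

*Step 2. The constraint is slack on $\mathcal O$.* By Remark 2.1, the jump coefficients of $S$ are at most $\eta'/2$ a.e. on $\mathcal O$:
$$
e^{qt}u(j)+\eta'\big[G_j(X,Y_-+U(j))-G_{I_-}(X,Y_-)\big]\le\eta'/2 .
$$
If $h_{I_-j}(X,Y_-,Y_-+U(j))\le\delta$, the bracket is at least $1$, so $u(j)\le-e^{-qT}\eta'/2$. In that case
$$(Y_-,\ Y_-+U(j))=(Y'_-+r,\ Y'_-+U'(j)+r'),$$
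where $r=V_-\ge e^{-qT}M_0/2$ and $r'=r+u(j)\le r-e^{-qT}\eta'/2$. All these variables range over a compact set, and $(Y',U')$ satisfies the constraint. By (H2)(i) and continuity, there is a constant $\varepsilon\in(0,\delta]$ such that $H\ge\varepsilon$ a.e. on $\mathcal O$.

*Step 3. Contradiction.* By right-continuity, there is a deterministic $a<T$ such that $B=\{S_a>\bar M\}$ has positive probability. Let $\tau=\inf\{t\ge a:S_t<\bar M\}\le T$. On $B$, the interval $(a,\tau]$ lies in $\mathcal O$. Step 2 and flatness give $K_\tau=K_a$.

On this interval, Remark 2.1 and (3.2) give $e^{qt}(\bar V_-+u(j))\le M_0\le2e^{qt}\bar V_-$. Hence $\bar\phi\le3L\bar V_-+L|\bar\zeta|$. By (3.1), the driver of $S$ satisfies
$$
\phi^S=e^{qt}(\bar\phi-q\bar V_-)+\eta'\phi^G\le-M_0/2+L|\zeta^S|+\eta'C_1\le L|\zeta^S| .
$$
Thus $\mathbf 1_B(S_{\cdot\wedge\tau}-\bar M)$ is a $0$-subsolution on $[a,T]$. Lemma 2.1 gives $S_a\le\bar M$ on $B$, a contradiction. $\square$

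**Proof of Theorem 3.1.** The minimal solution $Y'$ is flat and has linear growth. Conversely, let $Y$ be flat with $Y\le C\langle X\rangle^p$. Since $Y\ge Y'$, it has polynomial growth. Proposition 3.1 applied to $V=Y-Y'$ gives $Y=Y'$. $\square$

**Remark 3.1.** Assumption (H2)(ii) cannot be dropped. For $h_{ij}=y-y'$, $f=0$ and $\xi=0$, the process $Y_t=T-t$ is a bounded flat solution that is not minimal.

### 3.2 Drivers without monotonicity

Flatness does not refer to an order on solutions, so it remains meaningful without (H0)(iii). Freezing the coupling term is a standard device. See Chassagneux et al. (2011) for reflected systems, and Perninge (2024) for a contraction on value functions with a non-local driver.

**Theorem 3.2.** *Assume (H0)(i)-(ii), (H1) and (H2). Then (1.2)-(1.3) has exactly one flat solution of linear growth.*

**Proof.** Let $w$ be the weight of order $1$. Let $\mathcal B$ be the Banach space of predictable $\mathbb R^m$-valued processes with $\|v\|:=\operatorname{ess\,sup}\max_j|v_j|/w<\infty$. For $v\in\mathcal B$, the driver $f^v_s(y,z)=f_s(y,v_s,z)$ satisfies (H0).

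Letting $r'\uparrow r$ in (H2)(i) shows that adding $cw$ to $Y$, with $c\ge0$, preserves the constraint. By (2.4) and Remark 2.1, for large $c$ the process $\tilde Y+cw\mathbf 1_{[0,T)}$ is a solution for $f^v$. Hence $f^v$ has a minimal solution $(Y^v,Z^v,U^v,K^v)$. By Theorem 3.1, it is the only flat solution of linear growth for $f^v$.

Put $\Theta(v)=Y^v_-+U^v\in\mathcal B$. The solutions sought correspond exactly to the fixed points of $\Theta$.

Let $c=\|v-v'\|/2$. The driver of $Y^v-Y^{v'}$ is at most $\mathcal N[Y^v-Y^{v'}]+2Lcw$. By (2.5), $Y^v-Y^{v'}-cw$ is a $K^v$-subsolution, and Proposition 3.1 shows that it is nonpositive. By symmetry $|Y^v-Y^{v'}|\le cw$. Remark 2.1 now gives $\|\Theta(v)-\Theta(v')\|\le\frac12\|v-v'\|$. $\square$

**Remark 3.2.** Under these assumptions there may be no minimal solution. Take $m=2$, $I_0=1$, $h\equiv1$, $\xi=0$ and $f_s=-\varepsilon v_2\mathbf 1_{I_{s-}=1}$, with $\varepsilon>0$. Both $0$ and
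$$Y'_t=-\varepsilon(T-t)\mathbf 1_{t<T_1}+\mathbf 1_{I_{T_1}=2}\,\mathbf 1_{T_1\le t<T_2\wedge T}$$
are solutions. A minimal solution $Y$ would be nonpositive, so its driver would be nonnegative by Remark 2.1. Lemma 2.1 applied to $-Y$ would then give $Y_0\ge0>Y'_0$.

Assumption (H0)(iii) of Elie and Kharroubi (2010, 2014) allows small negative slopes in the jumps, which is appropriate for compensated integrals. With the integrals of (1.2), this example shows that such slopes must be excluded. We have used their existence theorem only for nondecreasing drivers.

## 4 Beyond the growth condition

In Sections 4.1 and 4.2 we consider switching constraints. Let $\mathcal A\subset\mathcal I^2$ be a set of permitted switches in which every regime has a successor. Given real constants $c_{ij}$, set
$$
h_{ij}=y-y'+c_{ij}\ \text{ for }(i,j)\in\mathcal A,\qquad h_{ij}\equiv1\ \text{ otherwise}. \tag{4.1}
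$$
Let $c_*$ be the least mean cost of a cycle in $\mathcal A$ (the minimum cycle mean of Karp, 1978). We assume $c_*>0$, so that (H2) holds. Among the cycles $i_1,\dots,i_n$ of mean cost $c_*$, let $\lambda_*$ be the least value of $(\lambda_{i_1}\cdots\lambda_{i_n})^{1/n}$. A simple cycle achieving both minima is called *critical*.

We use the usual shortest path potentials. Let $\psi_i$ be the least weight of a path from $i$, possibly empty, for the weights $c_{ij}-c_*$. Then
$$\tilde c_{ij}:=c_{ij}+\psi_j-\psi_i\ge c_*\quad\text{on }\mathcal A .$$
Call an edge *tight* if equality holds. The cycles of tight edges are exactly those of mean cost $c_*$. The same construction on the tight edges, with weights $\log(\lambda_j/\lambda_*)$, gives $\varphi\in\mathbb R^m$ such that
$$\tilde\lambda_{ij}:=\lambda_je^{\varphi_j-\varphi_i}\ge\lambda_*\quad\text{on tight edges}.$$
Along a critical cycle, $\tilde c_{ij}=c_*$ and $\tilde\lambda_{ij}=\lambda_*$.

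Under (H0), Assumption (H1) is automatic here. Indeed, by (2.4) we may take $\tilde Y=cw-\psi_I$ on $[0,T)$, with $w$ of order $1$ and $c$ large.

### 4.1 Non-minimal flat solutions

**Theorem 4.1.** *Assume (H0) and (4.1) with $c_*>0$, and let $(Y,Z,U,K)$ be the minimal solution. Let $a>0$, $t_0\in(0,T]$, and let $\Psi:\mathbb R_+\to\mathbb R_+$ be nondecreasing. There is a flat solution $(Y',Z,U',K')$, with $K'-K$ absolutely continuous, such that*
$$Y'_0=Y_0+a,\qquad Y'=Y\text{ on }[t_0,T],\qquad\mathbf E\,\Psi\big(\sup_t|Y'_t-Y_t|\big)<\infty .$$
*If $Y$ satisfies (1.4), so does $Y'$.*

**Proof.** We may assume $\Psi(x)\ge1+x^2$. Choose a successor $\pi(i)$ for each regime, and let
$$\Sigma_t=c_{I_{t-}\pi(I_{t-})}-U_t(\pi(I_{t-}))$$
be the slack of the chosen switch. Then $0\le\Sigma\le C\langle X\rangle$ a.e.

We construct an excess $D$, started at $a$ and absorbed at its first zero $\rho$. Up to $\rho$,
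$$
dD=-r\,dt+\sum_ju(j)\,dN^j,\qquad u(j)=\begin{cases}\Sigma&\text{if }j=\pi(I_-),\\-D_-&\text{otherwise}.\end{cases} \tag{4.2}
$$
After $\rho$ we put $r=0$ and $u=0$. On $(T_k,T_{k+1}\wedge\rho]$ we choose
$$r_t=2^{k+1}t_0^{-1}D_{T_k}\Psi(D_{T_k}+\Sigma_t)+L(2D_{T_k}+\Sigma_t).$$
The integral of $r$ over this interval is at most $D_{T_k}$. Hence the integral of $\Psi(D_-+\Sigma)$ over it is at most $2^{-k-1}t_0$. Summing over the finitely many intervals gives
$$\rho\le\int_0^\rho\Psi(D_{t-}+\Sigma_t)\,dt<t_0 .$$
Since $D$ decreases between jumps,
$$\mathbf E\,\Psi(\sup D)\le\Psi(a)+\mathbf E\int_0^\rho\Psi(D_{t-}+\Sigma_t)\,dN_t\le\Psi(a)+t_0\sum_j\lambda_j .$$

Set $Y'=Y+D$, $U'=U+u$ and $K'=K+\int_0^\cdot(r+f-f')\,dt$, where $f'$ is the driver along $(Y',Z,U')$. Equation (1.2) holds. We have $|f-f'|\le r$ and $\int_0^Tr\,dt\le a+\int_0^T\Sigma\,dN\in L^2$, so $K'\in\mathbf A^2$.

On $(0,\rho]$, the chosen switch is saturated and the other components of $U$ have been lowered. Thus $H'=0$ there. After $\rho$, we have $H'=H$ and $dK'=dK$. Therefore $Y'$ satisfies the constraint and is flat, and it satisfies (1.4) if $Y$ does. $\square$

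### 4.2 The exact entropy threshold

Moments of $Y'-Y$ do not detect these solutions, but moments of $\dot K'$ do. Put
$$\Phi_\kappa(x)=\frac x{c_*}\log\frac x\kappa,\qquad\kappa_*=e\,c_*\lambda_* .$$
Let $\mathcal C_\kappa$ be the class of solutions such that $K$ is absolutely continuous, (1.4) holds and $\mathbf E\exp\int_0^T\Phi_\kappa(\dot K_s)\,ds<\infty$.

**Theorem 4.2.** *Assume (H0) and (4.1) with $c_*>0$.*

*(i) If $0<\kappa\le\kappa_*$, every solution in $\mathcal C_\kappa$ is minimal.*

*(ii) Let $\kappa>\kappa_*$, $f=0$, $\xi=-\psi_{I_T}$, and let $I_0$ lie on a critical cycle. The minimal solution is $-\psi_I$, and for every $a>0$ the class $\mathcal C_\kappa$ contains a solution starting from $-\psi_{I_0}+a$.*

In particular, the moment $\mathbf E\exp(\theta\int_0^T\dot K\log^+\dot K\,ds)<\infty$ suffices if $\theta>1/c_*$, and does not if $\theta<1/c_*$. Part (i) is a verification criterion: it does not assert that the minimal solution belongs to $\mathcal C_\kappa$.

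The idea is to change the intensities so that the saturated jumps compensate the decrease caused by $K$. The functional in (4.4) below is modelled on those of Novikov (1972) and Lépingle and Mémin (1978). Their criteria control the density of the new measure. We must also control $V$ under that measure, with no room to spare in the exponent.

**Lemma 4.1.** *Let $V$ be a $K$-subsolution with $K$ absolutely continuous. Let $\Phi:\mathbb R_+\to\mathbb R$ be continuous, with $\Phi(x)/x\to\infty$ and $\mathbf E\exp\int_0^T\Phi(\dot K)\,ds<\infty$. Suppose there are $\varphi\in\mathbb R^m$ and predictable processes $\alpha,\beta$ and $\nu_j\ge0$, with $\alpha$ bounded and $\int_0^T\nu_j|u(j)|\,ds<\infty$, such that a.e.*
$$
\phi+\dot K\le\alpha V_-+\beta\cdot\zeta+\sum_j\nu_ju(j)\quad\text{on }\{V_->0\}, \tag{4.3}
$$
$$
\tfrac12|\beta|^2+\sum_j\nu_j\Big[\log\frac{\nu_j}{\lambda_j}-1-\varphi_j+\varphi_{I_-}\Big]\le\Phi(\dot K)+C . \tag{4.4}
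$$
*Then $V\le0$.*

**Proof.** Adding a constant, assume $\Phi\ge0$, and put $F_t=\int_0^t\Phi(\dot K)\,ds$. For each $n\ge1$, superlinearity bounds $nC_0(K_T-K_t)$ by $F_T-F_t$ plus a constant. Lemma 2.1 and the convexity of $x\mapsto\cosh\sqrt x$ give
$$e^{nV_t^+}\le2\,\mathbf E\big[\cosh\big(nC_0(K_T-K_t)\big)\,|\,\mathcal G_t\big].$$
Consequently
$$
\exp(F_t+nV_t^+)\le C(n)\,\mathbf E[e^{F_T}|\mathcal G_t]. \tag{4.5}
$$
By right-continuity, this also holds at stopping times.

Suppose that $B=\{V_t>\varepsilon\}$ has positive probability for some $t$ and $\varepsilon>0$. Let $\tau=\inf\{s\ge t:V_s\le0\}\le T$. By (4.4), the process
$$\Phi(\dot K)+|\beta|^2+|\zeta|^2+\sum_j\nu_j\big(1+|\log\nu_j|+|u(j)|\big)$$
has integrable paths. Define, with $\mathcal E$ the stochastic exponential,
$$
\Lambda=\frac{\mathbf 1_B}{\mathbf P(B)}\,\mathcal E\Big(\int_t^\cdot\beta\cdot dW+\sum_j\int_t^\cdot(\nu_j/\lambda_j-1)\,d\tilde N^j\Big).
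$$
Choose stopping times $\tau_k\in[t,\tau]$, a.s. equal to $\tau$ for large $k$, such that $\Lambda_{\cdot\wedge\tau_k}$ is a martingale and the integral of the preceding process over $[t,\tau_k]$ is bounded.

Let $\mathbf E_k$ denote expectation under $\Lambda_{\tau_k}\mathbf P$. Under this measure, on $(t,\tau_k]$, $W$ has drift $\beta$ and $N^j$ has intensity $\nu_j$. By (4.3), $e^{\int_t^\cdot\alpha\,ds}V$ dominates $V_t$ plus a centered martingale on this interval. Hence
$$
\mathbf E_kV_{\tau_k}^+\ge\varepsilon':=\varepsilon e^{-T\|\alpha\|_\infty}. \tag{4.6}
$$

The relative entropy of the new measure is
$$
\mathbf E_k\log\Lambda_{\tau_k}=-\log\mathbf P(B)+\mathbf E_k\int_t^{\tau_k}\Big[\tfrac12|\beta|^2+\sum_j\Big(\nu_j\log\frac{\nu_j}{\lambda_j}-\nu_j+\lambda_j\Big)\Big]ds .
$$
The terms involving $\varphi$ in (4.4) contribute a bounded amount, because
$$\mathbf E_k\int_t^{\tau_k}\sum_j\nu_j(\varphi_j-\varphi_{I_-})\,ds=\mathbf E_k[\varphi_{I_{\tau_k}}-\varphi_{I_t}].$$
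The entropy is therefore at most $\mathbf E_k[F_{\tau_k}-F_t]+C'$, where $C'$ depends on neither $k$ nor $n$.

Apply the entropy inequality $\mathbf E_k\Xi\le\mathbf E_k\log\Lambda_{\tau_k}+\log\mathbf Ee^\Xi$ to $\Xi=F_{\tau_k}-F_t+nV_{\tau_k}^+$. With (4.6), it yields
$$n\varepsilon'\le C'+\log\mathbf E\exp(F_{\tau_k}+nV^+_{\tau_k}).$$
The variables in the last expectation are uniformly integrable by (4.5). They converge a.s. to $e^{F_\tau}$, since $V_\tau\le0$. Thus $n\varepsilon'\le C'+\log\mathbf Ee^{F_T}$ for every $n$, which is impossible. $\square$

**Proof of Theorem 4.2.** (i) Since $\Phi_\kappa\ge\Phi_{\kappa_*}$, we may take $\kappa=\kappa_*$. Let $\bar c=\max_{\mathcal A}\tilde c_{ij}$ and $V=Y+\psi_I-cw$, with $w$ of order $1$. By (H0) and (2.5), for large $c$ we have $V_T\le0$ and
$$\phi\le\mathcal N[V]-L\bar c .$$
Take $\alpha,\beta,\gamma$ from (2.2). Where $\dot K=0$, put $\nu=\gamma$.

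Almost everywhere on $\{\dot K>0\}$, (1.4) provides a saturated switch $(I_-,j^*)\in\mathcal A$; take the smallest such $j^*$. The corresponding jump coefficient of $V$ is $u(j^*)=\tilde c_{I_-j^*}\in[c_*,\bar c]$. Put
$$\nu_{j^*}=\dot K/u(j^*),\qquad\nu_j=\gamma_j\quad(j\ne j^*).$$
Then (4.3) holds because $\gamma_{j^*}u(j^*)\le L\bar c$, and each $\nu_j|u(j)|$ has integrable paths.

On the left of (4.4), all terms are bounded except that of $j^*$, which equals
$$\frac{\dot K}{\tilde c_{ij}}\log\frac{\dot K}{e\,\tilde c_{ij}\tilde\lambda_{ij}},\qquad(i,j)=(I_-,j^*).$$
On a tight edge this is at most $\Phi_{\kappa_*}(\dot K)$. On any other edge $\tilde c_{ij}>c_*$, so it is at most $\Phi_{\kappa_*}(\dot K)+C$. Lemma 4.1 gives $V\le0$, hence $Y\le C\langle X\rangle$. The solution is flat, so it is minimal by Theorem 3.1.

(ii) The process $-\psi_I$ is a solution with zero increasing process. It is minimal by Lemma 2.1.

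Use the construction (4.2), with $\pi$ following the critical cycle. Before $\rho$, the regime stays on the cycle and $\Sigma=c_*$. Write $\kappa=e^\varepsilon\kappa_*$, and choose $A\ge2/\varepsilon$ with $A^2\ge\lambda_*T$. Put
$$q=D/c_*,\qquad\nu(t,y)=\frac{A(y+A)}{T-t},\qquad r_t=c_*\nu(t,q_{t-})\mathbf 1_{t\le\rho}.$$
Between jumps, $q+A$ is proportional to $(T-t)^A$. Since $N_T<\infty$, this gives $\rho<T$ a.s. Both $D$ and $\int_0^Tr\,dt$ are bounded by $a+c_*N_T$. As in Theorem 4.1, $-\psi_I+D$ is therefore a solution satisfying (1.4), with $\dot K=r$.

To check the moment, put $F_t=\int_0^t\Phi_\kappa(r_s)\,ds$ and
$$J(t,i,q)=\exp\Big(\varphi_i+\int_0^q\log\frac{\nu(t,y)}{\lambda_*}\,dy\Big)\ge e^{\varphi_i}.$$
Write $\nu=\nu(t,q)$. We have
$$
\Phi_\kappa(c_*\nu)=\nu\Big(\log\frac\nu{\lambda_*}-1-\varepsilon\Big),\qquad\partial_t\log J\le\frac\nu A,\qquad\partial_q\log J=\log\frac\nu{\lambda_*}.
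$$
For $j=\pi(i)$, the identity $\tilde\lambda_{ij}=\lambda_*$ gives
$$\lambda_j\frac{J(t,j,q+1)}{J(t,i,q)}\le\nu(t,q+1)\le\nu\Big(1+\frac1A\Big).$$
For the other jumps, $J(t,j,0)/J(t,i,q)$ is bounded. Before $\rho$, the drift of $e^{F_t}J(t,I_t,q_t)$ divided by its value is thus at most
$$\nu(2/A-\varepsilon)+C\le C .$$
So $e^{F_t-Ct}J(t,I_t,q_t)$, stopped at $\rho$, is a nonnegative supermartingale on $[0,T)$. Since $J$ is bounded below by a positive constant, Fatou's lemma gives $\mathbf Ee^{F_T}=\mathbf Ee^{F_\rho}<\infty$. $\square$

### 4.3 Constraints involving $Z$

Elie and Kharroubi (2010) also allow constraints $h_{ij}(x,y,y',z)$. We now evaluate (1.3) at $z=Z_s$. In this setting a growth bound no longer suffices, and the relevant moment is quadratic.

**Theorem 4.3.** *(i) Let $(f,\xi)$ satisfy (H0), with $f$ convex in $(y,v,z)$. Let each $h_{ij}$ be $L$-Lipschitz in each variable, concave in $(y,y',z)$, nonincreasing in $y'$, and nondecreasing under a common shift of $(y,y')$. Suppose some solution $\tilde Y$ satisfies $\tilde H\ge\varepsilon_0$ a.e., for a constant $\varepsilon_0>0$. Then a solution with absolutely continuous $K$ satisfying (1.4) is minimal, provided that*
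$$
\mathbf E\exp\Big(\theta\int_0^T\dot K_s^2\,ds\Big)<\infty \tag{4.7}
$$
*for every $\theta>0$.*

*(ii) No single $\theta$ suffices for all such data. Let $d=1$, $f=0$, $\xi=0$ and $h_{ij}=y-y'+c-|z|$, with $c>0$. For every $\theta<1/(2c^2)$, there is a non-minimal solution satisfying (1.4) and (4.7). There is also a bounded non-minimal flat solution.*

**Proof.** (i) Let $Y'$ be any solution and $\eta\in(0,1)$. By convexity of $f$ and concavity of $h$, the process $Y^\eta=(1-\eta)Y'+\eta\tilde Y$ is a solution with $H^\eta\ge\eta\varepsilon_0$. The difference $V=Y-Y^\eta$ is a $K$-subsolution. On $\{V_->0\}$, the assumptions on $h$ give
$$H\ge\eta\varepsilon_0-L\big(\max_ju(j)^++|\zeta|\big).$$
Put $\ell=L/(\eta\varepsilon_0)$. By (1.4), $\dot K\le\ell\dot K\big(\sum_ju(j)^++|\zeta|\big)$ a.e. on this set.

In (2.2), replace $\beta$ by $\beta+\ell\dot K\zeta/|\zeta|$, and put $\nu_j=\gamma_j+\ell\dot K\mathbf 1_{u(j)>0}$. Lemma 4.1 then applies with $\varphi=0$ and $\Phi(x)=\theta x^2$, for $\theta$ large. It gives $Y\le Y^\eta$, and we let $\eta\downarrow0$.

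(ii) The zero solution has $H=c$, and it is minimal by Lemma 2.1. Choose $A>1$ with $\vartheta:=\frac12-\frac1{2A}\ge\theta c^2$. Put
$$g(t,q)=A\Big(\frac q{\sqrt{T-t}}+\frac{q^2}{2(T-t)}\Big),\qquad\nu=\partial_qg .$$
Solve the linear equation $dq=dW-\nu(t,q)\,dt$ on $[0,T)$, with $q_0>0$. Let $\rho$ be the first zero of $q$, or $T$ if there is none.

For $q\ge0$, we have $\partial_tg+\frac12\partial_{qq}g\le\nu^2/(2A)$. Hence $\exp\big(g(t,q_t)+\vartheta\int_0^t\nu^2ds\big)$, stopped at $\rho$, is a supermartingale. Since $g\ge0$,
$$\mathbf E\exp\Big(\vartheta\int_0^\rho\nu^2\,ds\Big)<\infty .$$
As $\nu^2\ge A^2/(T-t)$, this forces $\rho<T$ a.s. The required solution is
$$Y=c\,q_{\cdot\wedge\rho},\qquad Z=c\mathbf 1_{(0,\rho]},\qquad U=0,\qquad\dot K=c\nu\mathbf 1_{(0,\rho]}.$$

For a bounded example, take $K_t=\sup_{s\le t}(cW_s+s/T)$ and $Y=1+cW-K$, both stopped at the first zero $\rho$ of $Y$. Then $0\le Y_t\le1-t/T$, so $\rho\le T$. With $Z$ and $U$ as above, $H=0$ on $(0,\rho]$, and the solution is flat. $\square$

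## References

Barles, G., Buckdahn, R., Pardoux, E. (1997). Backward stochastic differential equations and integral-partial differential equations. *Stochastics Stochastics Rep.* 60, 57–83.

Bouhadou, S., Fakhouri, I., Ouknine, Y. (2026). Minimal reflected BSDEs and superhedging of irregular American claims. arXiv:2611.05116.

Briand, P., Elie, R., Hu, Y. (2018). BSDEs with mean reflection. *Ann. Appl. Probab.* 28, 482–510.

Chassagneux, J.-F., Elie, R., Kharroubi, I. (2011). A note on existence and uniqueness for solutions of multidimensional reflected BSDEs. *Electron. Commun. Probab.* 16, 120–128.

El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S., Quenez, M.-C. (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. *Ann. Probab.* 25, 702–737.

Elie, R., Kharroubi, I. (2010). Probabilistic representation and approximation for coupled systems of variational inequalities. *Statist. Probab. Lett.* 80, 1388–1396. arXiv:0909.0998.

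Elie, R., Kharroubi, I. (2014). Adding constraints to BSDEs with jumps: an alternative to multidimensional reflections. *ESAIM Probab. Stat.* 18, 233–250. arXiv:0903.3372.

Hamadène, S., Zhang, J. (2010). Switching problem and related system of reflected backward SDEs. *Stochastic Process. Appl.* 120, 403–426.

Hu, Y., Tang, S. (2010). Multi-dimensional BSDE with oblique reflection and optimal switching. *Probab. Theory Related Fields* 147, 89–121.

Ishii, H., Koike, S. (1991). Viscosity solutions of a system of nonlinear second-order elliptic PDEs arising in switching games. *Funkcial. Ekvac.* 34, 143–155.

Karp, R. M. (1978). A characterization of the minimum cycle mean in a digraph. *Discrete Math.* 23, 309–311.

Kharroubi, I., Ma, J., Pham, H., Zhang, J. (2010). Backward SDEs with constrained jumps and quasi-variational inequalities. *Ann. Probab.* 38, 794–840.

Lépingle, D., Mémin, J. (1978). Sur l'intégrabilité uniforme des martingales exponentielles. *Z. Wahrsch. Verw. Gebiete* 42, 175–203.

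Novikov, A. A. (1972). On an identity for stochastic integrals. *Theory Probab. Appl.* 17, 717–720.

Perninge, M. (2024). Optimal stopping of BSDEs with constrained jumps and related double obstacle PDEs. arXiv:2402.17541.

Soner, H. M., Touzi, N., Zhang, J. (2012). Wellposedness of second order backward SDEs. *Probab. Theory Related Fields* 153, 149–190.
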